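# An inertial double proximal method that accelerates without a potential and without Lipschitz continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inclusion $0\in Ax+\partial q(x)$ in real Hilbert spaces, where $A$ is monotone and Hölder continuous with exponent $0<\nu<1$. With $N$ evaluations of $A$, the standard rate for the gap function is $N^{-(1+\nu)/2}$. We propose an inertial double proximal method with linesearch that improves this exponent for every $\nu$, provided that the skew part of $A$ is at most $\tau$ times its symmetric part for some finite $\tau$. This condition holds for all 3-cyclically monotone operators. The improvement is explicit for $\nu>e^{-\pi/\tau}$. For the remaining $\nu$ it comes from Ramsey's theorem and is not explicit. We also prove that no deterministic method improves the exponent by more than $\nu/(1+(1-\nu)\tau^2)$ uniformly in the dimension. As an application, we obtain a dimension-free iteration bound for uniformly continuous operators of the same type on bounded convex subsets of arbitrary Banach spaces.

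*Keywords:* Monotone inclusion, inertial method, linesearch, Hölder continuity, oracle complexity.
*2020 MSC:* 47H05, 65K15, 90C60.

## 1. Introduction

Convex minimization problems, saddle point problems and variational inequalities can all be written as

$$0\in Ax+\partial q(x).\tag{1.1}$$

Here $\mathcal H$ is a real Hilbert space, $q:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and $A:\mathcal H\to\mathcal H$ is continuous and monotone. We consider the non-Lipschitz case

$$\|Ax-Ay\|\le L\|x-y\|^\nu\quad(x,y\in\operatorname{dom}q),\qquad 0<\nu<1.\tag{1.2}$$

Given $v_0\in\operatorname{dom}q$ and $R>0$, accuracy is measured by the restricted gap function

$$\operatorname{Gap}(x)=\sup_{\|u-v_0\|\le R}\{\langle Au,x-u\rangle+q(x)-q(u)\}.$$

The classical method for this problem is the following.

**Method 1.1. Extragradient (mirror-prox) method.**

$$z_k=\operatorname{prox}_{\lambda q}(v_{k-1}-\lambda Av_{k-1}),\qquad v_k=\operatorname{prox}_{\lambda q}(v_{k-1}-\lambda Az_k).$$

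Nemirovski's analysis [13] gives a gap of order $N^{-(1+\nu)/2}$ for the averaged iterates. If $A=\nabla p$ with $p$ convex, inertia improves this to $N^{-(1+3\nu)/2}$, see [15]. For gradients that are only uniformly continuous on bounded sets, Kesornprom and Cholamjiak [10] introduced the next method.

**Method 1.2. Inertial double proximal forward-backward method.**

$$b_n=a_n+\theta_n(a_n-a_{n-1}),\quad c_n=\operatorname{prox}_{\lambda_nq}(b_n-\lambda_nAb_n),\quad a_{n+1}=\operatorname{prox}_{\lambda_nq}(c_n-\lambda_nAc_n).$$

They proved weak convergence when $\sum\theta_n<\infty$ and $\inf\lambda_n>0$, and named Banach spaces as a further direction. Their linesearch tests both steps together and never evaluates $p$. Moreover, their distance estimate can be derived from the single inequality

$$\langle Ab-Aa,c-a\rangle\ge-\langle Ac-Ab,c-b\rangle,$$

which is 3-cyclic monotonicity. So their argument needs neither a potential nor a Lipschitz constant. We ask whether inertia can improve the rate when both are absent.

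Acceleration is known for nonsymmetric linear systems [7] and locally for smooth games [2]. It is also known for Lipschitz operators that are given as a gradient plus a monotone remainder [5, 12]. To our knowledge, no exponent above $(1+\nu)/2$ was known under (1.2) for 3-cyclically monotone operators.

Say that a method has *gain* $\sigma$ on a class of problems if $N$ evaluations of $A$ guarantee

$$\operatorname{Gap}\le CLR^{1+\nu}N^{-(1+\nu)/2-\sigma},$$

with $C$ independent of $N$, the problem and the dimension. Let $\sigma^*(\nu,\tau)$ be the supremum of the gains of deterministic methods on operators of asymmetry at most $\tau$ (Definition 2.1). Put

$$s_\tau=1-\tfrac2\pi\arctan\tau .$$

Our main result (Theorems 3.2 and 3.3) is that, for all $0<\nu<1$ and $0<\tau<\infty$,

$$0<\sigma^*(\nu,\tau)\le\nu\min\Big\{s_\tau,\ \frac1{1+(1-\nu)\tau^2}\Big\}.\tag{1.3}$$

Thus any bound on the asymmetry permits polynomial acceleration at every Hölder exponent. Without such a bound no gain is possible, as one sees by letting $\tau\to\infty$.

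Interpolation between gradients and monotone operators suggests the value $\nu s_\tau$. This is exact on a subclass containing gradients plus linear maps (Corollary 3.1). By (1.3) it is false for the whole class when $\tau$ is large, because $s_\tau\sim2/(\pi\tau)$.

Several ideas are borrowed. Factoring an inequality along trajectories goes back to Zames and Falb [17]. Evaluating the operator at averages of extragradient iterates is used for gradients in [6, 9]. Lemma 3.3 adds a drift to the extension of Caffarelli and Silvestre [4]. Lemma 3.4 adapts the use of Ramsey's theorem by Brunel and Sucheston [3] and the almost self-similar blocks of Krivine [11]. The lower bounds use the resisting oracle of [14].

## 2. Preliminaries

If $z=\operatorname{prox}_f(v-g)$ with $f$ proper, convex and lower semicontinuous, then for all $u$,

$$\langle g,z-u\rangle+f(z)-f(u)\le\tfrac12\big(\|v-u\|^2-\|z-u\|^2-\|z-v\|^2\big).\tag{2.1}$$

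We write $\Delta$ for the probability simplex of $\mathbb R^n$, $N_K$ for the normal cone of $K$, and $\mathbf 1$ for the vector of ones.

**Definition 2.1.** Let $\tau>0$. A continuous monotone operator $A$ has *asymmetry at most $\tau$* if, for every ellipse $z(t)=x+v\cos t+w\sin t$,

$$\Big|\int_0^{2\pi}\langle Az,z'\rangle\,dt\Big|\le\tau\int_0^{2\pi}\langle Az,z-x\rangle\,dt .$$

The same definition applies to $A:X\to X^*$ on a Banach space $X$.

- For $A$ of class $C^1$, the condition is equivalent to
$$|\langle Mv,w\rangle-\langle Mw,v\rangle|\le\tau\big(\langle Mv,v\rangle+\langle Mw,w\rangle\big)\tag{2.2}$$
for all $v,w$ and all $M=A'(x)$. One direction follows by shrinking the ellipse, the other by Green's formula. Inequality (2.2) says that the complex numerical range of $M$ lies in the sector $|\arg z|\le\arctan\tau$.
- The condition is preserved by adding constants, positive multiples, direct sums, pullbacks $U^*A(x_0+U\,\cdot)$, mollification in finite dimension and locally uniform limits.
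- Gradients of convex functions satisfy it for every $\tau$. Continuous $n$-cyclically monotone operators, $n\ge3$, satisfy it with $\tau=\tan(\pi/n)$; the linear case is due to Asplund [1]. To see this, apply the cyclic inequality to the points $z(t+jh)$ with $h=\pm2\pi/n$, integrate in $t$, and use
$$z(t)-z(t+h)=(1-\cos h)(z(t)-x)-\sin h\,z'(t).$$

For $0<s<1$ and $0\le b\le1$ put

$$\rho(h)=\frac{s(1-s)}{1+b}\,|h|^{-1-s}\big(1_{h<0}+b\,1_{h>0}\big).$$

Every bounded interval $I$ satisfies

$$\int_I\int_{\mathbb R\setminus I}\rho(t'-t)\,dt'dt=\int_{\mathbb R\setminus I}\int_I\rho(t'-t)\,dt'dt=|I|^{1-s}.\tag{2.3}$$

**Definition 2.2.** A *step path* is a piecewise constant map $x:\mathbb R\to\mathcal H$ that has finitely many jumps and takes a single value outside a bounded interval. The operator $A$ has *property $I(s,b)$* if every step path satisfies

$$\iint\langle Ax(t),x(t)-x(t')\rangle\,\rho(t'-t)\,dt'dt\ge0 .$$

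The integral converges absolutely. It does not change when a constant is added to $A$, since $\int(x(t)-x(t+h))\,dt=0$. Monotonicity gives $I(s,1)$, and acceleration will come from small $b$.

**Lemma 2.1.** [17] *Given positive integers $k\le m$ and $r$, the following holds for all large $n$. Every $r$-colouring of the $k$-element subsets of $\{1,\dots,n\}$ is constant on the $k$-element subsets of some $m$-element set.*

**Lemma 2.2.** *Let $F:\Delta\to\mathbb R^n$ be continuous. Let $f$ be convex and continuous on $\Delta$, and $+\infty$ elsewhere. Then $0\in F\xi+\partial f(\xi)$ for some $\xi\in\Delta$.*

*Proof.* Apply Brouwer's theorem to $\xi\mapsto\operatorname{prox}_f(\xi-F\xi)$. □

**Lemma 2.3.** *Let a square matrix $Q$ have nonpositive off-diagonal entries and positive row and column sums. Then $Q=UV$, where $U$ is unit upper triangular with positive column sums and $V$ is lower triangular with positive row sums. Both factors have nonpositive off-diagonal entries, $0<V_{kk}\le Q_{kk}$, and $U^{-1}\ge0$ entrywise.*

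*Proof.* Write $Q=\begin{pmatrix}Q'&c\\ r^\top&d\end{pmatrix}$. The matrix $Q'-cr^\top/d$ satisfies the same hypotheses, and its diagonal is at most that of $Q'$. Factor it as $U'V'$ by induction and take

$$U=\begin{pmatrix}U'&c/d\\0&1\end{pmatrix},\qquad V=\begin{pmatrix}V'&0\\ r^\top&d\end{pmatrix}.$$

Finally, $U^{-1}\ge0$ because $I-U$ is nonnegative and nilpotent. □

## 3. Main results

### 3.1. A fractional inertial double proximal method (FIDP)

Fix $s$, $b$ and $N$. Let $d_k=\min\{k,N+1-k\}$. Divide $[0,1)$ into consecutive intervals $I_1,\dots,I_N$ with lengths proportional to $d_k^{2/(1-s)}$, and set

$$Q_{kk}=|I_k|^{1-s},\qquad Q_{kj}=-\int_{I_k}\int_{I_j}\rho(t'-t)\,dt'dt\quad(j\ne k).$$

By (2.3), Lemma 2.3 applies and $\mathbf 1^\top Q\mathbf 1=1$. With $Q=UV$ and $r_k=(V\mathbf 1)_k$, define

$$\theta_{kk}=\frac{r_k}{V_{kk}},\qquad\theta_{kj}=-\frac{V_{kj}}{V_{kk}}\ \ (j<k),\qquad\eta_{kj}=r_kU_{jk}\ \ (j\le k),\qquad w_k=\sum_{j\le k}\eta_{kj}.$$

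Then $\theta_{kj}\ge0$, $\sum_{j\le k}\theta_{kj}=1$, $w_k>0$ and $\sum_kw_k=1$.

**Method 3.1. Fractional inertial double proximal method (FIDP)**

**Initialization:** Let $v_0\in\operatorname{dom}q$, $R>0$, $\gamma>0$ and $\lambda=\gamma$.

**Iterative step:** For $k=1,\dots,N$, perform Steps 1 and 2.

**Step 1.** Define the inertial maps

$$X_k(z)=\theta_{kk}z+\sum_{j<k}\theta_{kj}x_j,\qquad G_k(z)=\eta_{kk}AX_k(z)+\sum_{j<k}\eta_{kj}Ax_j .$$

**Step 2.** Compute the two proximal steps

$$z_k=\operatorname{prox}_{\lambda w_kq}\big(v_{k-1}-\lambda G_k(v_{k-1})\big),\qquad v_k=\operatorname{prox}_{\lambda w_kq}\big(v_{k-1}-\lambda G_k(z_k)\big),$$

and set $x_k=X_k(z_k)$.

**Step 3.** After this pass, put

$$\delta_k=\lambda\langle G_k(z_k)-G_k(v_{k-1}),z_k-v_k\rangle-\tfrac12\|z_k-v_k\|^2-\tfrac12\|z_k-v_{k-1}\|^2 .$$

If $\sum_k\delta_k\le R^2/2$, return $\bar z=\sum_kw_kz_k$. Otherwise halve $\lambda$ and repeat the pass.

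A pass uses $2N$ proximal steps and $2N$ evaluations of $A$, all at points of $\operatorname{dom}q$.

### 3.2. Convergence theorems

We use the following conditions.

(A1) $q$ is as in (1.1), and $A$ is continuous, monotone and satisfies (1.2).

(A2) $A$ has property $I(s,b)$.

(A3) The number $a\in(0,s)$ satisfies $\sin\pi(s-a)>b\sin\pi a$. We put $\sigma=(1+\nu)a-s$.

In this subsection, $c$, $C$ and $C_0$ are positive constants depending only on $s,b,a$.

**Lemma 3.1.** *Under (A3), $\eta_{kk}\theta_{kk}^\nu\le C_0N^{-1-\sigma}$ for all $k$.*

*Proof.* It suffices to show that

$$\theta_{kk}\le Cd_k^{-a}.\tag{3.1}$$

Indeed, $\eta_{kk}\theta_{kk}^\nu=V_{kk}\theta_{kk}^{1+\nu}$, while $V_{kk}\le|I_k|^{1-s}\le C(d_k/N)^2N^{s-1}$ and $(1+\nu)a<2$.

We use a comparison principle. Suppose that $\phi\in[0,1]^N$ satisfies

$$(Q(\phi-\mathbf 1))_j\ge0\quad\text{for all }j\ge k.\tag{3.2}$$

Since $V=U^{-1}Q$ and $U^{-1}$ is nonnegative and upper triangular, we get $r_k\le(V\phi)_k\le V_{kk}\phi_k$. Hence $\theta_{kk}\le\phi_k$. If $\bar\phi$ equals $\phi_j$ on $I_j$ and $1$ outside the mesh, then

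$$(Q(\phi-\mathbf 1))_j=\int_{I_j}\int_{\mathbb R\setminus I_j}(\phi_j-\bar\phi(t'))\,\rho(t'-t)\,dt'dt .$$

The sign of this expression is unchanged when the mesh is translated or dilated.

Let $f(t)=\max\{t,0\}^a$. Integration by parts shows that $\int(f(1+h)-1)\rho(h)\,dh$ is a positive multiple of

$$b\,\mathrm B(1-s,s-a)-\mathrm B(1-s,a),$$

where $\mathrm B$ is the beta function. By the reflection formula for the gamma function, this number is negative exactly when (A3) holds. By scaling,

$$\int(f(t')-f(t))\,\rho(t'-t)\,dt'=-c\,t^{a-s}\qquad(t>0).\tag{3.3}$$

Put $d=d_k$ and $\Lambda=2^{2/(1-s)}$. Constants $M\ge\Lambda$ and $0<\varepsilon\le1/(4\Lambda)$ will be fixed below. If $\varepsilon d\le M$, then (3.1) follows from $\theta_{kk}\le1$.

Otherwise, move and dilate the mesh so that $I_k=[M,M+1)$. The intervals $I_j$ with $|j-k|\le d/2$ have lengths in $[1/\Lambda,\Lambda]$, and they cover all points within $d/(4\Lambda)$ of $M$. Let $t_j$ be the left endpoint of $I_j$, and take

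$$\phi_j=\min\{1,\,f(t_j)/f(\varepsilon d)\}.$$

Then $f(\varepsilon d)\bar\phi\le f$, except on the half-line to the left of the mesh.

Condition (3.2) is clear when $\phi_j=1$. If $j\ge k$ and $\phi_j<1$, then $M\le t_j<\varepsilon d$ and $|I_j|\le\Lambda$, and

$$-f(\varepsilon d)(Q(\phi-\mathbf 1))_j\le\int_{I_j}\int_{\mathbb R\setminus I_j}(f(t')-f(t_j))\rho(t'-t)\,dt'dt+C|I_j|(\varepsilon d)^ad^{-s}.$$

Replace $f(t_j)$ by $f(t)$ and extend the inner integral to $\mathbb R$. Since $0\le f'\le t_j^{a-1}$ on $I_j$, this changes the double integral by at most $Ct_j^{a-1}|I_j|^{2-s}$. By (3.3), the right side is therefore at most

$$|I_j|\,t_j^{a-s}\big(-c/2+CM^{s-1}+C\varepsilon^s\big).$$

This is negative for large $M$ and small $\varepsilon$. So (3.2) holds, and $\theta_{kk}\le(M/(\varepsilon d))^a$. □

**Lemma 3.2.** *Under (A1) and (A3), the linesearch accepts every*

$$\lambda\le\lambda_*:=\frac{N^{1+\sigma}}{C_0L}\Big(\frac R{\sqrt N}\Big)^{1-\nu}.$$

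*Proof.* Put $r=\|z_k-v_{k-1}\|$ and $r_0=R/\sqrt N$. Lemma 3.1 gives $\lambda\|G_k(z_k)-G_k(v_{k-1})\|\le r_0^{1-\nu}r^\nu$. Hence

$$\delta_k\le\tfrac12\big(r_0^{2-2\nu}r^{2\nu}-r^2\big)\le\tfrac12r_0^2 .$$

Sum over $k$. □

**Theorem 3.1.** *Assume (A1)–(A3) and $\gamma\ge\lambda_*$. Then Method 3.1 stops after at most $2+\log_2(\gamma/\lambda_*)$ passes, and*

$$\operatorname{Gap}(\bar z)\le2C_0LR^{1+\nu}N^{-(1+\nu)/2-\sigma}.$$

*In particular, with $\gamma=\lambda_*$ the method has gain $\sigma$.*

*Proof.* Lemma 3.2 gives the number of passes and shows that the accepted stepsize is at least $\lambda_*/2$.

Let $u\in\operatorname{dom}q$ with $\|u-v_0\|\le R$. Apply (A2) to $A-Au$ and the path that equals $x_k$ on $I_k$ and $u$ elsewhere. Since $\sum_jV_{kj}(x_j-u)=r_k(z_k-u)$, we obtain

$$0\le\sum_{i,j}Q_{ij}\langle Ax_i-Au,x_j-u\rangle=\sum_k\langle G_k(z_k)-w_kAu,\,z_k-u\rangle.\tag{3.4}$$

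Use (2.1) for $v_k$ with test point $u$, and for $z_k$ with test point $v_k$. Adding the two inequalities gives

$$\lambda\big[\langle G_k(z_k),z_k-u\rangle+w_k(q(z_k)-q(u))\big]\le\tfrac12\|v_{k-1}-u\|^2-\tfrac12\|v_k-u\|^2+\delta_k .$$

Sum over $k$, and use (3.4), the linesearch test and the convexity of $q$. This yields

$$\langle Au,\bar z-u\rangle+q(\bar z)-q(u)\le R^2/\lambda\le2R^2/\lambda_* .\qquad\square$$

**Remark 3.1.** A positive gain is available whenever $b<\nu$. Choose $b<b'<\nu$ and $a=s/(1+b')$. Concavity of the sine gives $\sin\pi b'a\ge b'\sin\pi a$. So (A3) holds, and $\sigma=(\nu-b')a>0$.

### 3.3. Bounded asymmetry implies acceleration

**Lemma 3.3.** *An operator of asymmetry at most $\tau$ has property $I(s,e^{-\pi(1-s)/\tau})$ for every $s\in(0,1)$.*

*Proof.* After a translation and a pullback, the path $x$ has compact support and the space has finite dimension. Mollify $A$ and $x$, and subtract $A0$. The integrals $\int\langle Ax(t),x(t)-x(t+h)\rangle dt$ converge under these approximations and are uniformly $O(\min\{1,|h|\})$. So we may assume that $A$ and $x$ are smooth and $A0=0$.

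Put $c=(1-s)/\tau$. Let $k$ be the probability density proportional to

$$(1+r^2)^{-(1+s)/2}e^{c\arctan r}.$$

For $y>0$ define

$$X(t,y)=\int y^{-1}k(h/y)\,x(t-h)\,dh.$$

We have $((1+r^2)k)'=((1-s)r+c)k$. Differentiating this identity shows that $y^{-1}k(t/y)$, and hence $X$, solves

$$\tau(X_{tt}+X_{yy})=\frac{1-s}y\,(X_t-\tau X_y).$$

Equivalently, $\partial_y\big[y^{1-s}(X_t-\tau X_y)\big]=y^{1-s}\,\partial_t(X_y+\tau X_t)$. Set

$$\Psi(y)=y^{1-s}\int\langle AX,X_t-\tau X_y\rangle\,dt .$$

The map $X$ is bounded, so $\|AX\|\le C\|X\|$ and $M=A'(X)$ is bounded. Also $X$ and its derivatives are square integrable in $t$, locally uniformly in $y>0$. Integration by parts in $t$ and (2.2) give

$$\Psi'(y)=y^{1-s}\int\big[\langle MX_y,X_t-\tau X_y\rangle-\langle MX_t,X_y+\tau X_t\rangle\big]dt\le0 .$$

As $y\to\infty$ we have $\|X\|_{L^2}=O(y^{-1/2})$ and $\|\nabla X\|_{L^2}=O(y^{-3/2})$. Hence $\Psi(y)\to0$, and so $\Psi\ge0$.

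As $y\to0$ we have $AX\to Ax$ and $y^{1-s}X_t\to0$ in $L^2$. The function

$$k_1=(rk)'=k\,\frac{1+cr-sr^2}{1+r^2}$$

has integral zero, so

$$-y^{1-s}X_y=\int y^{-1-s}k_1(h/y)\,(x(t-h)-x(t))\,dh .$$

The function $|r|^{1+s}k_1(r)$ is bounded and tends to $-C_1e^{\pm c\pi/2}$ as $r\to\pm\infty$, for some $C_1>0$. Moreover $\|x(\cdot-h)-x\|_{L^2}=O(\min\{1,|h|\})$. By dominated convergence, $\Psi(0^+)$ is a positive multiple of the integral in Definition 2.2 with $b=e^{-\pi c}$. □

By Remark 3.1, this settles the case $\nu>e^{-\pi/\tau}$. To reach every $\nu$, we need inequalities in which later points have arbitrarily small weight.

**Lemma 3.4.** *For every $\tau>0$ and $\beta\in(0,1)$ there are an integer $n$ and numbers $P_{ij}\ge0$, $1\le i\ne j\le n$, with*

$$\sum_{j<i}P_{ij}=1,\qquad\sum_{j>i}P_{ij}\le\beta,$$

*the sums being over pairs $(i,j)$, such that*

$$\sum_{i\ne j}P_{ij}\langle Ax_i,x_i-x_j\rangle\ge0\tag{3.5}$$

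*for every operator $A$ of asymmetry at most $\tau$ on a Banach space and all points $x_1,\dots,x_n$.*

*Proof.* Write $B_{ij}=\langle Ax_i,x_i-x_j\rangle$. By a pullback, it suffices to consider Euclidean spaces.

*Step 1: three points.* Put $C_+=B_{12}+B_{23}+B_{31}$ and $C_-=B_{21}+B_{32}+B_{13}$. We claim that some $\kappa=\kappa(\tau)\ge1$ satisfies

$$|C_+-C_-|\le\kappa(C_++C_-).\tag{3.6}$$

Apply Lemma 3.3 with $s=1/2$ to the path that equals $x_1$ on $[0,1)$, $x_2$ on $[1,2)$ and $x_3$ elsewhere. This gives $\sum W_{ij}B_{ij}\ge0$, with weights $W_{ij}\ge0$ depending only on $\tau$. By (2.3) and $b<1$,

$$W_{21}-W_{12}=W_{32}-W_{23}=W_{13}-W_{31}=:c>0.$$

Hence $c(C_+-C_-)\le\sum_{i<j}(W_{ij}+W_{ji})(B_{ij}+B_{ji})$. The terms $B_{ij}+B_{ji}$ are nonnegative and sum to $C_++C_-$. This proves one half of (3.6), and exchanging two points proves the other.

*Step 2: separation.* For fixed $n$, the attainable arrays $(B_{ij})$ form a convex cone, by direct sums and scaling. Suppose that this cone misses the convex set

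$$B_{ij}\le-\beta\quad(j<i),\qquad B_{ij}\le1\quad(j>i).\tag{3.7}$$

A nonzero separating functional $P$ then has nonnegative entries, satisfies (3.5), and obeys $\sum_{j>i}P_{ij}\le\beta\sum_{j<i}P_{ij}$. Normalizing it proves the lemma. So we assume that (3.7) is attained for every $n$ and derive a contradiction. By monotonicity, (3.7) implies $|B_{ij}|\le1$.

*Step 3: a bounded operator.* Let $(F\xi)_j=\langle A(\sum_i\xi_ix_i),x_j\rangle$. Let $\Gamma$ be the set of pairs $(\mu,g)\in\Delta\times[-1,1]^n$ for which some $\xi\in\Delta$ satisfies

$$g-F\xi\in N_\Delta(\xi),\qquad\mu-\xi\in N_{[-1,1]^n}(g).$$

Every $\mu\in\Delta$ occurs in such a pair, by Lemma 2.2 with $f=\|\cdot-\mu\|_1$ on $\Delta$. For any cycle of pairs in $\Gamma$,

$$\sum_i\langle g_i,\mu_i-\mu_{i+1}\rangle=\sum_i\langle g_i,\xi_i-\xi_{i+1}\rangle+\sum_i\langle g_i-g_{i-1},\mu_i-\xi_i\rangle\ge\sum_i\langle F\xi_i,\xi_i-\xi_{i+1}\rangle .$$

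So $\Gamma$ is monotone. It also satisfies (3.6), since that inequality persists when $C_+$ and $C_-$ increase.

The set $\Gamma$ contains $(e_i,(-B_{ij})_j)$ for each unit vector $e_i$. Monotonicity and (3.7) therefore show that the $i$th coordinate of $g$ satisfies

$$g_i\le\langle g,\mu\rangle-\beta\sum_{j<i}\mu_j+\sum_{j>i}\mu_j\qquad\text{for }(\mu,g)\in\Gamma.\tag{3.8}$$

*Step 4: Ramsey's theorem.* Fix integers $m\ge3$ and $l\ge1$, and put $M=m^2$. We list the nodes of a complete binary tree in the order left subtree, root, right subtree. Take the tree with depths $0,\dots,l-1$ and give each node of depth $d$ the weight $2^{-d}/l$. Call the resulting list a *pattern*. Its total weight is $1$.

For a set $J\subset\{1,\dots,n\}$ with $M(2^l-1)$ elements, let $\mu_J$ be the vector supported on $J$ whose entries on $J$ form $M$ consecutive patterns. Choose $g_J$ with $(\mu_J/M,g_J)\in\Gamma$. Colour $J$ by the inner products of $g_J$ with these $M$ patterns, rounded to multiples of $1/l$.

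By Lemma 2.1, for large $n$ there are $(M-1)(2^{l+1}-1)$ indices such that all sets $J$ among them have one colour $(\Phi_1,\dots,\Phi_M)\in[-1,1]^M$. Split these indices into $M-1$ consecutive blocks, and view each block as a tree with depths $0,\dots,l$. On block $r$ define two vectors:

- $\alpha_r$ has weight $2^{-d}/l$ at the depths $0\le d\le l-1$, and forms one pattern;
- $\alpha_r'$ has weight $2^{1-d}/l$ at the depths $1\le d\le l$, and forms two consecutive patterns.

They satisfy $\|\alpha'_r-2\alpha_r\|_1=4/l$.

Each vector $\mu^r=\alpha'_r+\sum_{i\ne r}\alpha_i$ has the form $\mu_J$. Let $g^r$ be the corresponding $g_J$. Up to $O(1/l)$, the product $\langle g^r,\alpha_i\rangle$ equals $\Phi_i$ for $i<r$, $(\Phi_r+\Phi_{r+1})/2$ for $i=r$, and $\Phi_{i+1}$ for $i>r$. Also $\mu^r-\mu^i=\alpha_r-\alpha_i+O(1/l)$ in the $\ell^1$ norm. With $D_r=\Phi_{r+1}-\Phi_r$, it follows that

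$$\langle g^r,\mu^r-\mu^i\rangle=O(1/l)+\begin{cases}D_i+\dots+D_{r-1}+\frac12D_r,&i<r,\\[2pt]-\big(\frac12D_r+D_{r+1}+\dots+D_i\big),&i>r.\end{cases}$$

Let $l\to\infty$ along a subsequence on which $\Phi$ converges, and keep the same notation for the limit. Monotonicity for the pair $r,r+1$ gives $D_r\ge D_{r+1}$. For the triple $r-1,r,r+1$, the two cyclic sums are $\frac12(D_{r-1}-D_{r+1}\mp D_r)$. So (3.6) gives

$$|D_r|\le\kappa(D_{r-1}-D_{r+1}),\qquad2\le r\le M-2 .$$

*Step 5: the contradiction.* Since $D_r$ is nonincreasing and $|\Phi_r|\le1$, we have $D_m\le2/m$ and $D_{M-m}\ge-2/m$. Hence

$$\sum_{r=m+1}^{M-m-1}|D_r|\le2\kappa(D_m-D_{M-m})\le\frac{8\kappa}m .$$

The mean $\bar\Phi$ of $\Phi_1,\dots,\Phi_M$ therefore satisfies $\bar\Phi\le\Phi_{M-m}+(8\kappa+4)/m$. On the other hand, averaging (3.8) over pattern number $M-m$ and passing to the limit gives

$$\Phi_{M-m}\le\bar\Phi-\beta\,\frac{M-m-1}M+\frac{m+1}M .$$

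These two inequalities are incompatible for large $m$. □

**Theorem 3.2.** *Let $0<\nu<1$ and $0<\tau<\infty$. There are parameters $s,b$, depending only on $\nu$ and $\tau$, for which Method 3.1 has positive gain on all problems that satisfy (A1) and have asymmetry at most $\tau$. Moreover, with suitable parameters it attains every gain smaller than*

$$\sigma_0=\sup\big\{(1+\nu)a-s:\ 0<a<s<1,\ \ \sin\pi(s-a)>e^{-\pi(1-s)/\tau}\sin\pi a\big\}.$$

*The number $\sigma_0$ is positive when $\nu>e^{-\pi/\tau}$, and always*

$$\sigma_0\ge\nu s_\tau-\tfrac12(1-\nu)(1-s_\tau).\tag{3.9}$$

*Proof.* Take $n$ and $P$ from Lemma 3.4 with $\beta=\nu/2$. Given a step path $x$, apply (3.5) to the points $x(t+ih)$. Integrate over $t\in\mathbb R$, and then against $h^{-1-s}dh$ over $h>0$. This proves $I(s,b)$ with

$$b=\frac{\sum_{j>i}P_{ij}(j-i)^s}{\sum_{j<i}P_{ij}(i-j)^s}\le\frac{n^s\nu}2 .$$

For small $s$ we have $b<\nu$. Theorem 3.1 and Remark 3.1 then give a positive gain.

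The second statement follows from Lemma 3.3 and Theorem 3.1. If $\nu>e^{-\pi/\tau}$, then Remark 3.1 with small $s$ shows that $\sigma_0>0$.

Finally, let $0<a<(1+s_\tau)/2$, so that $\cot\pi a>-1/\tau$. For small $\varepsilon>0$ we have $\sin\pi(a+\varepsilon)>e^{-\pi\varepsilon/\tau}\sin\pi a$, so $s=1-\varepsilon$ is admissible. Thus $\sigma_0\ge(1+\nu)(1+s_\tau)/2-1$, which is (3.9). □

### 3.4. Lower bounds

Here a deterministic method may know $N,L,R,\nu,\tau$ and $q$. It makes $N$ arbitrary adaptive queries to $A$ and then returns a point.

**Lemma 3.5.** *Let $n=N+1$ and $c,D>0$. Let $S:\Delta\to\mathbb R^n$ be continuous, and $C^1$ in the relative interior. Suppose that:*

*(i) in the relative interior, $S'(\mu)$ satisfies (2.2) on vectors with zero sum;*

*(ii) $\langle S\mu-S\mu',\mu-\mu'\rangle\ge c\|\mu-\mu'\|^{1+1/\nu}$;*

*(iii) if $\mu_j=0$ for all $j>k$, then $S_j(\mu)=S_k(\mu)$ for all $j>k$;*

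*(iv) $|S_i(\mu)-S_j(\mu)|\le D$ for all $i,j$.*

*Then every deterministic method has*

$$\operatorname{Gap}\ge\tfrac18c^\nu D^{-\nu}LR^{1+\nu}n^{-(1+\nu)/2}$$

*on some problem in $\mathbb R^{2n}$ that satisfies (A1) and has asymmetry at most $\tau$. Here $v_0=0$ and $q$ is the indicator of the ball of radius $R$.*

*Proof.* Let $A_0x$ be the solution $\mu$ of $x\in S\mu+N_\Delta(\mu)$. It exists by Lemma 2.2. By (ii) it is unique, and $A_0$ is monotone and $\nu$-Hölder with constant $c^{-\nu}$.

To check the asymmetry, add the subdifferential of $\varepsilon\sum\mu_j\log\mu_j$ to the inclusion. The new solution $\mu_\varepsilon(x)$ lies in the relative interior of $\Delta$, and is $C^1$ in $x$ by the inverse function theorem. Its derivative vanishes on $\mathbf 1$. On $\mathbf 1^\perp$ the derivative is the inverse of the compression of $S'+\varepsilon\operatorname{diag}(1/\mu_j)$. Since inversion preserves (2.2), the map $\mu_\varepsilon$ has asymmetry at most $\tau$. By (ii),

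$$c\|\mu_\varepsilon(x)-A_0x\|^{1+1/\nu}\le\varepsilon\log n,$$

so the same holds for $A_0$.

The inclusion defining $\mu=A_0x$ says that $x_j-S_j(\mu)$ is maximal on the support of $\mu$. Suppose that $x_j=0$ for $j\ge k$. By (iii), the solution on the face $\{\mu:\mu_j=0\text{ for }j>k\}$ solves the full inclusion. Hence $A_0x$ is supported on $\{1,\dots,k\}$.

Let $R_0=4D\sqrt n$ and

$$Ax=c^\nu L\,(R/R_0)^\nu\,EA_0\big((R_0/R)E^\top x\big),$$

where $E$ is a $2n\times n$ matrix with orthonormal columns. This operator satisfies (1.2) and has asymmetry at most $\tau$.

Let $y_1,\dots,y_N$ be the queries and $y_n$ the output. After $y_k$ is announced, choose column $k$ of $E$ orthogonal to $y_1,\dots,y_k$ and to the earlier columns. By the support property, $Ay_k$ depends only on the first $k$ columns. So these choices are consistent, and $(E^\top y_n)_n=0$.

Take $u_0=-D(4,\dots,4,2)$. Then $\|u_0\|\le R_0$, and $A_0u_0=e_n$ by (iv). The test point $u=(R/R_0)Eu_0$ gives

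$$\operatorname{Gap}(y_n)\ge2Dc^\nu L\,(R/R_0)^{1+\nu},$$

which implies the claim. □

**Theorem 3.3.** *Let $0<\nu<1$, $0<\tau<\infty$ and*

$$\vartheta=\frac1{1+(1-\nu)\tau^2}.$$

*For every $N$ and every deterministic method there is a problem in $\mathbb R^{2N+2}$, satisfying (A1) and of asymmetry at most $\tau$, on which*

$$\operatorname{Gap}\ge c(\nu,\tau)\,LR^{1+\nu}N^{-(1+\nu)/2-\nu\min\{s_\tau,\vartheta\}},$$

*where $c(\nu,\tau)>0$.*

*Proof.* We apply Lemma 3.5 to two maps. All constants depend only on $\nu$ and $\tau$.

*A linear map with $D=O(n^{s_\tau})$.* Write $(1-z)^{-1-s_\tau}=\sum_{j\ge0}c_jz^j$ and put

$$S_j(\mu)=-\sum_{l>j}c_{l-j-1}\,\mu_l .$$

Condition (iii) is clear. Condition (iv) holds with $D=c_n=\prod_{j\le n}(1+s_\tau/j)\le e\,n^{s_\tau}$.

For a complex vector $v$ with zero sum, let $\hat v(\omega)=\sum_jv_je^{-\mathrm ij\omega}$. Parseval's formula gives

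$$\langle Sv,v\rangle=\frac1{2\pi}\int_0^{2\pi}\Big(2\sin\frac\omega2\Big)^{-1-s_\tau}e^{\mathrm i(1-s_\tau)(\omega-\pi)/2}\,|\hat v(\omega)|^2\,d\omega .$$

To justify this, replace $c_j$ by $r^jc_j$ and let $r\uparrow1$; dominated convergence applies because $\hat v(0)=0$. The multiplier has modulus at least $1/4$ and argument at most $\arctan\tau$ in absolute value. This proves (i). It also proves (ii), since $\Delta$ has diameter $\sqrt2$.

*A nonlinear map with $D=O(n^\vartheta)$.* Put

$$K=1/\nu,\qquad\psi(m,y)=m^Ky^{1-\vartheta},\qquad m_k=\sum_{j>k}\mu_j,\qquad y_k=\mu_k+\frac1n,$$

and define

$$S_j(\mu)=\sum_{k<j}\psi_m(m_k,y_k)-\psi_y(m_j,y_j).$$

Both partial derivatives vanish at $m=0$, which gives (iii). Since $y_k\ge1/n$ and $\sum y_k=2$, condition (iv) holds with $D=(2K+1)n^\vartheta$.

For $v$ with zero sum let $\xi_k=\sum_{j>k}v_j$. The bilinear form of $S'(\mu)$ is a sum over $k<n$ of forms in the variables $(\xi_k,v_k)$, with matrices

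$$\begin{pmatrix}\psi_{mm}&\psi_{my}\\-\psi_{my}&-\psi_{yy}\end{pmatrix}(m_k,y_k).$$

The diagonal entries are positive, and

$$\frac{\psi_{my}^2}{-\psi_{mm}\psi_{yy}}=\frac{1-\vartheta}{(1-\nu)\vartheta}=\tau^2 .$$

By the arithmetic–geometric mean inequality, each matrix satisfies (2.2). This proves (i). The same inequality and $y_k\le2$ give

$$\mathcal E:=\langle S'(\mu)v,v\rangle\ge c\sum_km_k^{K-1}|\xi_kv_k|.\tag{3.10}$$

For (ii), take two interior points with difference $v\ne0$. Let $\mu$ lie in the middle third of the segment joining them, so that $|v_j|\le3\mu_j$. Put $t=\|v\|/6$, and let $k$ be the first index with $m_k<t$. Then

$$|\xi_k|\le\sum_{j>k}|v_j|\le3t.$$

From $\xi_{j-1}=\xi_j+v_j$, $\xi_0=0$ and (3.10),

$$\xi_{k-1}^2+\sum_{j<k}v_j^2=-2\sum_{j<k}\xi_jv_j\le Ct^{1-K}\mathcal E .$$

Since $v_k^2\le2\xi_{k-1}^2+2\xi_k^2$, we obtain

$$36t^2=\|v\|^2\le2Ct^{1-K}\mathcal E+27t^2 .$$

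Thus $\mathcal E\ge c'\|v\|^{1+K}$. On the rest of the segment $\mathcal E\ge0$. Integrating along the segment proves (ii) for interior points, and continuity extends it to $\Delta$. □

Theorems 3.2 and 3.3 prove (1.3).

**Corollary 3.1.** *Among operators that satisfy (A1), have asymmetry at most $\tau$ and have property $I(s_\tau,0)$, the supremum of deterministic gains is exactly $\nu s_\tau$. This class contains every operator $\nabla p+M$ satisfying (A1), where $p$ is convex and $M$ is a bounded linear map satisfying (2.2).*

*Proof.* For $b=0$, every $a\in(0,s_\tau)$ satisfies (A3). So Theorem 3.1 gives every gain below $\nu s_\tau$.

A gradient has property $I(s,0)$ for all $s$, because $\langle\nabla p(x),x-x'\rangle\ge p(x)-p(x')$. For $M$, translate the path so that it has compact support. Plancherel's formula turns the integral in Definition 2.2 into a positive multiple of

$$\int\operatorname{Re}\big[(-\mathrm i\omega)^{s_\tau}\langle M\hat x,\hat x\rangle\big]\,d\omega .$$

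This is nonnegative because $\pi s_\tau/2+\arctan\tau=\pi/2$.

It remains to see that the first example in Theorem 3.3 belongs to the class. With $\mu(t)=A_0x(t)$, the integral in Definition 2.2 equals

$$\iint\langle x(t'),\mu(t')-\mu(t)\rangle\,\rho(t'-t)\,dt'dt .$$

Write $x=S\mu+\zeta$ with $\zeta\in N_\Delta(\mu)$. The contribution of $\zeta$ is pointwise nonnegative. The contribution of the linear map $S$ is nonnegative by the preceding calculation on $\mathbf 1^\perp$, with time reversed. Scaling and pullbacks preserve the property. □

## 4. Application to Variational Inequalities in Banach Spaces

Lemma 3.4 does not involve a norm. It therefore gives a result under uniform continuity alone, without any assumption on the geometry of the space.

Let $K$ be a nonempty convex subset of a real Banach space $X$, with diameter at most $D$. Let $A:X\to X^*$ have asymmetry at most $\tau$. Suppose that, on $K$,

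$$\|Ax\|\le G,\qquad\|Ax-Ay\|\le\omega(\|x-y\|),$$

where $\omega$ is nondecreasing and $\omega(0^+)=0$.

Given $\varepsilon>0$, choose $\theta,\beta\in(0,1)$ with $D\omega(\theta D)\le\varepsilon/3$ and $\beta GD\le\theta\varepsilon/3$. Take $n$ and $P$ from Lemma 3.4, and put $\pi_k=\sum_{j<k}P_{kj}$. The following is a multistep form of the Frank–Wolfe method [8].

**Method 4.1.** For $k=1,\dots,n$:

**Step 1.** Let $y_k=\pi_k^{-1}\sum_{j<k}P_{kj}x_j$. If $\pi_k=0$, let $y_k$ be any point of $K$.

**Step 2.** Find $z_k\in K$ that minimizes $\langle Ay_k,\cdot\rangle$ over $K$ up to $\varepsilon/3$.

**Step 3.** Set $x_k=y_k+\theta(z_k-y_k)$.

Return the point $y=y_k$ for which $\langle Ay_k,y_k-z_k\rangle$ is smallest.

**Theorem 4.1.** *Under the assumptions of this section,*

$$\sup_{u\in K}\langle Ay,y-u\rangle\le\varepsilon.$$

*The number $n$ of iterations depends only on $\varepsilon,\tau,D,G$ and $\omega$.*

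*Proof.* Let $\delta=\min_k\langle Ay_k,y_k-z_k\rangle$. By the choice of $\theta$,

$$\langle Ax_k,x_k-y_k\rangle=\theta\langle Ax_k,z_k-y_k\rangle\le\theta(-\delta+\varepsilon/3).$$

Since $\sum_k\pi_k=1$, inequality (3.5) gives

$$0\le\sum_k\pi_k\langle Ax_k,x_k-y_k\rangle+\beta GD\le\theta(-\delta+2\varepsilon/3).$$

Hence $\delta\le2\varepsilon/3$. Adding the error of Step 2 completes the proof. □

## 5. Discussion

Consider a 3-cyclically monotone operator with $\nu=1/2$, so that $\tau=\sqrt3$. The values $s=0.44$ and $a=1/3$ are admissible in Theorem 3.2. They improve the rate from $N^{-0.75}$ to $N^{-0.81}$. By (3.9) and (1.3), our upper and lower bounds on the gain approach each other as $\nu\to1$ or $\tau\to0$.

For fixed $\nu$ and large $\tau$, gradients plus linear maps allow a gain of order $1/\tau$, whereas the full class allows at most order $1/\tau^2$. Linear examples and convex examples therefore do not determine the complexity of non-Lipschitz problems.

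We have not found the exact value of $\sigma^*(\nu,\tau)$. For $\nu\le e^{-\pi/\tau}$, our gain depends on a Ramsey number and may be extremely small. For the same reason, the bound in Theorem 4.1 may be extremely large. Method 3.1 needs a bound on $\tau$ and a prescribed horizon, and it stores all past iterates. The lower bounds concern deterministic methods in dimension growing with $N$. We make no claim about numerical performance.

## 6. Conclusions

We have shown that the exponent $(1+\nu)/2$ for Hölder continuous monotone inclusions can be improved under any finite bound on the asymmetry, for every $\nu\in(0,1)$. We also bounded the possible improvement for deterministic methods, and determined it exactly on a class containing gradients plus linear maps. The inequality behind the acceleration gives dimension-free guarantees for uniformly continuous operators of bounded asymmetry on bounded convex subsets of Banach spaces. It remains open whether $\sigma^*(\nu,\tau)$ decays faster than every power of $1/\tau$.
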